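# Efficient estimation of Sobol' indices with unknown and arbitrary input distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the Sobol' index of $d$ among the $p$ independent inputs of a deterministic code, from one i.i.d. sample in which all the inputs are recorded. The input laws are unknown and are only assumed to have moments of all orders. The code is locally $\beta$-Hölder and its conditional mean is locally $\alpha$-Hölder, with $0<\beta\le\alpha$ and norms of polynomial growth. We construct an estimator that uses neither $\alpha$ nor $\beta$. It satisfies a central limit theorem at rate $\sqrt n$ when $4\alpha(1+4\beta/p)>d$ for $d\ge2$, and when $\alpha>1/4$ for $d=1$. The limiting variance is the efficiency bound for independent inputs. These conditions are necessary for the underlying linear expansion to hold uniformly over the class, except possibly when $d=1$ and $\alpha=1/4$.

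**Contents.** 1 Introduction. 2 Setting. 3 Central limit theorem. 4 Efficiency. 5 Sharpness of the regularity condition. A Proof of the results.

## 1 Introduction

When a computer code has many uncertain inputs, one wants to know which of them drive the output. Let $Y=g(V_1,\dots,V_p)$ with independent inputs, and let $X$ be a group of $d$ of them. The influence of $X$ is commonly measured by the Sobol' index [25]
$$S^X=\frac{\theta-\mathbb E[Y]^2}{\operatorname{Var}(Y)},\qquad \theta=\mathbb E[m(X)^2],\qquad m(x)=\mathbb E[Y|X=x].$$
The difficult term is $\theta$. Pick Freeze methods estimate it at rate $\sqrt n$ without regularity assumptions [14], but they need a dedicated design. When only an i.i.d. sample is available, two families of methods have been studied.

The first family uses only the pairs $(X,Y)$. Central limit theorems are known for rank estimators when $d=1$ [5, 12] and for nearest neighbors when $d\le3$ [11]. Da Veiga, Gamboa, Klein, Lagnoux and Prieur [7, Theorem 3.1] reached every order $d$ with a kernel U-statistic. They assume that $X$ has a known density $f_X$ on a box, and that $m$ and $mf_X$ are $\alpha$-Hölder with $\alpha>d/2$. Their limiting variance is $4\operatorname{Var}(Ym(X))$, and their data-driven bandwidth is heuristic. A later version [8] attains the smaller variance
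$$\sigma_T^2=\operatorname{Var}\big(2Ym(X)-m(X)^2\big),$$
which is the efficiency bound when the law of $(X,Y)$ is unrestricted [6, 15]. The cross-fitted estimator of Dette and Han [10] also attains it, provided that $m$ is estimated at rate $o(n^{-1/4})$. The weakest Hölder condition that we know of in this family is that of Liu, Mukherjee, Newey and Robins [20]. They obtain $\sigma_T^2$ for $\alpha>d/4$, with an unknown density bounded from above and below. For closely related functionals of a noisy regression, $d/4$ cannot be lowered [24].

The second family uses all the inputs, through a metamodel. Panin [23] bounds the risk of plug-in indices for a known input law. Control variates are applied to sensitivity indices in [9]. For ordinary integrals with respect to a known law, correcting a metamodel by its residuals is a classical way to accelerate Monte Carlo [3, 4, 18, 21].

In this paper we keep the model of [7], a deterministic code with independent inputs, and we use its whole structure. We assume that all the inputs are recorded and that $g$ has some Hölder regularity $\beta\in(0,\alpha]$. We obtain a central limit theorem that improves on the first family in four ways.

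1. **Input laws.** They are unknown and need only have moments of all orders. They may be unbounded, discrete or singular.
2. **Regularity.** For $d\ge2$ it suffices that $\alpha>d/(4+16\beta/p)$, which is below $d/4$. For $d=1$ the condition is $\alpha>1/4$. Both thresholds are sharp in the minimax sense.
3. **Variance.** The limiting variance is the one that could be reached if $g$ were known exactly. It is smaller than $\sigma_T^2$, unless $2gm-m^2$ is an additive function of the inputs.
4. **Tuning.** The estimator depends only on $d$ and on the data.

For example, every Sobol' index of a Lipschitz code with at most seven inputs is covered, whereas $\alpha>d/4$ stops at $d=3$. The methods of the first family keep one advantage: they do not need the remaining inputs, nor any regularity of $g$ in them. Our result is also a theoretical one, since the estimator involves sums over a grid of about $n^p$ points.

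The proof rests on a simple observation. Given the empirical marginals, an i.i.d. sample of independent inputs is a Latin hypercube sample of their product, which is a known measure. We estimate the index under that measure, with a resolution dictated locally by the observed errors of a metamodel. Several tools are borrowed. Products of empirical marginals are studied in [16], and the Latin hypercube variance bound comes from [22, 26]. Removing the diagonal of a quadratic statistic follows [7, 13, 17]. The metamodel is analyzed with barycentric spanners [2]. The lower bounds use coupled signs as in [24] and moment matching as in [19]; see [1] for lower bounds under a rough design in noisy regression.

Section 2 presents the assumptions and the estimator. Section 3 states the central limit theorem. Section 4 deals with efficiency and Section 5 with lower bounds. The proofs are gathered in Appendix A.

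## 2 Setting

### 2.1 Model and purpose

Let $1\le d<p$ and write $V=(V_1,\dots,V_p)=(X,W)$ with $X=(V_1,\dots,V_d)$. The vector $V$ takes its values in a product $\mathcal D=\mathcal D_X\times\mathcal D_W$ of closed nondegenerate intervals, which may be unbounded. Its law is $\mu=\mu_X\otimes\mu_W$. The output is $Y=g(V)$, and
$$m(x)=\int g(x,w)\,\mu_W(dw),\qquad x\in\mathcal D_X .$$
We observe $n$ independent copies $Z_j=(X_j,W_j)$ of $V$ and the outputs $Y_j=g(Z_j)$. Both $g$ and $\mu$ are unknown. We want to estimate $\theta=\mathbb E[m(X)^2]$ and $S^X$.

### 2.2 Notation and assumptions

We write $\mu F=\int F\,d\mu$. For $s>0$, let $s'=\lceil s\rceil-1$ and
$$\|f\|_{s,A}=\max_{|\gamma|\le s'}\sup_A|\partial^\gamma f|+\max_{|\gamma|=s'}\ \sup_{v\ne v'\in A}\frac{|\partial^\gamma f(v)-\partial^\gamma f(v')|}{\|v-v'\|_\infty^{s-s'}}.$$
Fix $0<\beta\le\alpha$, $L>0$, $\kappa\ge0$ and finite constants $(c_t)_{t\ge1}$.

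- **(A1)** The inputs $V_1,\dots,V_p$ are independent, and $\mathbb E|V_i|^t\le c_t$ for all $i$ and all integers $t\ge1$.
- **(A2)** For every $R\ge1$,
$$\|g\|_{\beta,\mathcal D\cap[-R,R]^p}\le LR^\kappa\qquad\text{and}\qquad\|m\|_{\alpha,\mathcal D_X\cap[-R,R]^d}\le LR^\kappa .$$

We denote by $\mathcal M(\alpha,\beta)$ the class of pairs $(g,\mu)$ satisfying (A1) and (A2). When $\beta=\alpha$, the bound on $m$ follows from the bound on $g$ by integration, after enlarging $L$. In particular, the situation of [7, Remark 3.2(1)], an $\alpha$-Hölder code on a box, is included.

For $F\in L^2(\mu)$, we denote its orthogonal projection on the centered additive functions by
$$F^*(V)=\sum_{i=1}^p\big(\mathbb E[F(V)|V_i]-\mu F\big).$$
Finally, we set $\psi(x,w)=2g(x,w)m(x)-m(x)^2$, so that $\mu\psi=\theta$.

### 2.3 Construction of the estimator

Let $n$ be large. Take disjoint sets of indices $I_0,I_1,I_2$ with $|I_0|=|I_1|=n_0=\lfloor n/\log n\rfloor$ and $|I_2|=q$, where $q$ is the largest even integer not exceeding $n-2n_0$. Put $\ell=\lceil d/4\rceil-1$. Let $D$ be the dimension of the space of polynomials of degree at most $\ell$ on $\mathbb R^p$.

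**Step 1: a metamodel.** Let $Q_k(v)$ be the half-open dyadic cube of side $2^{-k}$ that contains $v$. We say that $v$ is *$k$-covered* if there are weights $a_j$, indexed by the $j\in I_0$ with $Z_j\in Q_k(v)$, such that
$$\sum_j|a_j|\le D\quad\text{and}\quad\sum_ja_jP(Z_j)=P(v)\ \text{ for every polynomial }P\text{ of degree at most }\ell. \tag{1}$$
Let $k(v)$ be the largest $k\in\{0,\dots,k_n\}$, with $k_n=\lceil\log_2n\rceil$, for which $v$ is $k$-covered. Set $\hat g(v)=\sum_ja_jY_j$, using the admissible weights of least Euclidean norm at level $k(v)$. If there is no such level, set $k(v)=-1$ and $\hat g(v)=0$. For $d\le4$, $\hat g$ is simply a local average.

**Step 2: an envelope for the residual.** Let $r=g-\hat g$. Define
$$e_k=\max\{|r(Z_j)|:\ j\in I_1,\ k(Z_j)=k\},\qquad e(v)=e_{k(v)},$$
with $\max\emptyset=0$. The clipped residual is $r^\circ=\max(-e,\min(r,e))$. Its values $r_j^\circ=r^\circ(Z_j)$ are observed.

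**Step 3: the product of the empirical marginals.** Let $\nu_i$ be the empirical law of the $i$-th input over $I_2$, and let $\nu=\nu_1\otimes\dots\otimes\nu_p=\nu_X\otimes\nu_W$. Set
$$\tilde m(x)=\int\hat g(x,w)\,\nu_W(dw),\qquad s(x)=\int e(x,w)^2\,\nu_W(dw).$$

**Step 4, for $d\ge2$.** Let $M(x)$ be the largest $M\in\{1,2,4,\dots\}$ such that
$$M^{d/2}\max\big(s(x),n^{-1/2}\big)\le\frac{\sqrt n}{(\log n)^2}, \tag{2}$$
with $M(x)=1$ if there is none. Let $\hat R=1+\max_{j\in I_2}\|X_j\|_\infty$. For each $M$, cut $[-\hat R,\hat R)^d$ into $M^d$ congruent half-open cubes. The intersections of these cubes with $\{x:M(x)=M\}$ are called *cells*.

Let $\Pi$ be the orthogonal projection of $L^2(\nu_X)$ on the functions that are polynomials of degree at most $\ell$ on each cell. Let $\phi$ be the vector formed by an orthonormal basis of that space, each basis function being supported by one cell. With $K(x,x')=\langle\phi(x),\phi(x')\rangle$, our estimator is
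$$T_n=\nu_X\big((\Pi\tilde m)^2\big)+\frac2q\sum_{j\in I_2}r_j^\circ\,\Pi\tilde m(X_j)+\frac1{q(q-1)}\sum_{j\ne j'\in I_2}r_j^\circ r_{j'}^\circ K(X_j,X_{j'}). \tag{3}$$

**Step 4, for $d=1$.** Relabel the points of $I_2$ so that $X_1\le\dots\le X_q$, breaking ties by the original labels. Set
$$U_j=\tilde m(X_j)+r_j^\circ,\qquad T_n=\frac2q\sum_{k=1}^{q/2}U_{2k-1}U_{2k}. \tag{4}$$

## 3 Central limit theorem

**Theorem 3.1.** *Let $1\le d<p$ and $0<\beta\le\alpha$. Assume that*
$$\alpha>\frac14\quad\text{if }d=1,\qquad\qquad 4\alpha\Big(1+\frac{4\beta}p\Big)>d\quad\text{if }d\ge2. \tag{5}$$

*I. For every $\varepsilon>0$,*
$$\sup_{(g,\mu)\in\mathcal M(\alpha,\beta)}\mathbb P\Big(\sqrt n\,\Big|T_n-\theta-\frac1n\sum_{j=1}^n\psi^*(Z_j)\Big|>\varepsilon\Big)\xrightarrow[n\to\infty]{}0. \tag{6}$$

*II. For every $(g,\mu)\in\mathcal M(\alpha,\beta)$, $\sqrt n\,(T_n-\theta)$ converges in distribution to $\mathcal N(0,\sigma_*^2)$, where*
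$$\sigma_*^2=\sum_{i\le d}\operatorname{Var}\big(\mathbb E[m(X)^2|V_i]\big)+4\sum_{i>d}\operatorname{Var}\big(\mathbb E[Ym(X)|V_i]\big). \tag{7}$$

The proof is given in Appendix A.1.

**Remark 3.2.**

1. For $d\ge2$ and $\beta=\alpha$, condition (5) reads $\alpha>\big(\sqrt{p^2+4dp}-p\big)/8$. For total indices ($d=p-1$) and large $p$, this is about $0.155\,d$, compared with $d/2$ in [7] and $d/4$ in [20].
2. For $d\ge2$ and $\alpha\ge d/4$, any $\beta>0$ suffices.
3. For a Lipschitz code, (5) is $d<4+16/p$.

To estimate $S^X$, we correct the first two moments of $\hat g$ in the same way:
$$\hat E_t=\nu(\hat g^t)+\frac1q\sum_{j\in I_2}\big(Y_j^t-\hat g(Z_j)^t\big)\quad(t=1,2),\qquad\hat S^X=\frac{T_n-\hat E_1^2}{\hat E_2-\hat E_1^2}.$$

**Corollary 3.3.** *Assume (A1), (A2), (5) and $\operatorname{Var}(Y)>0$. Then*
$$\hat S^X-S^X=\frac1n\sum_{j=1}^n\psi_S^*(Z_j)+o_{\mathbb P}(n^{-1/2}),\qquad\psi_S=\frac{\psi-2\mathbb E[Y](1-S^X)g-S^Xg^2}{\operatorname{Var}(Y)}.$$
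*Hence $\sqrt n(\hat S^X-S^X)$ converges in distribution to $\mathcal N\big(0,\mu((\psi_S^*)^2)\big)$. The convergence holds jointly over any family of groups of inputs that each satisfy these assumptions.*

The variance can be estimated from the same sample, which gives asymptotic confidence intervals for $\theta$ when $\sigma_*>0$.

**Corollary 3.4.** *Assume (A1), (A2) and (5). Let $\hat\psi=2\hat g\tilde m-\tilde m^2$ and $\hat\sigma^2=\sum_{i=1}^p\operatorname{Var}_\nu(\nu[\hat\psi|V_i])$, where conditional expectations and variances are computed under $\nu$. Then $\hat\sigma^2\to\sigma_*^2$ in probability.*

## 4 Efficiency

The bound $\sigma_T^2$ applies to estimators that see only $(X,Y)$ and know nothing about its law. With independent, recorded inputs, the relevant bound is $\sigma_*^2$.

Keep $g$ fixed and consider the paths
$$\mu_t=\bigotimes_{i=1}^p(1+th_i)\mu_i, \tag{8}$$
where each $h_i$ is a bounded and centered function of $V_i$. When $\beta=\alpha$, these paths satisfy (A1) and (A2) for small $t$, with larger constants.

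**Proposition 4.1.** *Assume (A1), (A2) and (5).*

*1. One has $\sigma_*^2\le\sigma_T^2\le4\operatorname{Var}(Ym(X))$. The first inequality is strict unless $\psi$ is almost surely a sum of functions of single inputs.*

*2. The efficient influence function of $\theta$ along the paths (8) is $\psi^*$. Consider any estimator that is regular along these paths, even one that uses the exact function $g$. Its limit law is the convolution of $\mathcal N(0,\sigma_*^2)$ with a probability measure. The estimator $T_n$ is regular along these paths and attains the bound.*

**Example 4.2.** Let $Y=V_1V_2V_3$ with uniform inputs on $[0,1]$, and let $X=(V_1,V_2)$. Then $m=V_1V_2/2$, and a direct computation gives the following values.

| Estimator | Limiting variance |
|---|---|
| Kernel estimator of [7] | $83/8100\approx0.0102$ |
| Estimators attaining $\sigma_T^2$ | $41/8100\approx0.0051$ |
| $T_n$ | $11/4860\approx0.0023$ |

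## 5 Sharpness of the regularity condition

Condition (5) is not a consequence of allowing irregular input laws. It is already needed on the unit cube, with densities bounded from above and below.

**Theorem 5.1.** *Let $\mathcal D=[0,1]^p$, $c_t=1$, $L>0$, $1\le d<p$ and $0<\beta\le\alpha$. Suppose that one of the following holds.*

*(i) $4\alpha(1+4\beta/p)\le d$, and $\rho=(1+2\beta/p)\,4\alpha/(d+4\alpha)$.*

*(ii) $d=1$, $\alpha<1/4$, and $\rho>2\alpha$.*

*Then there are $c>0$ and subsets $\mathcal M_n\subset\mathcal M(\alpha,\beta)$ such that*
$$\liminf_{n\to\infty}\ \inf_T\ \sup_{\mathcal M_n}\ \mathbb P\big(|T-\theta|\ge cn^{-\rho}\big)\ge\frac14,$$
*where the infimum is over all estimators. The same holds with $S^X$ in place of $\theta$. On $\mathcal M_n$, all the marginal densities lie in $[1/2,3/2]$ and $\operatorname{Var}(Y)\ge c$. Moreover, $\sup_{\mathcal M_n}\sigma_*\to0$.*

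In case (i) one has $\rho\le1/2$, with equality only when $4\alpha(1+4\beta/p)=d$. In case (ii) one may take $\rho<1/2$. So no estimator is uniformly $\sqrt n$-consistent when the inequality in (5) is strictly reversed.

At equality in (i), the expansion (6) would give $\sqrt n(T-\theta)\to0$ in probability uniformly on $\mathcal M_n$, because $\sigma_*\to0$. This contradicts the theorem. Therefore, **for $d\ge2$, an estimator satisfying (6) on this class exists if and only if (5) holds.** For $d=1$, the single value $\alpha=1/4$ is left open.

First-order indices thus behave differently from the others. When the marginals are unknown, the regularity of the code in $W$ lowers the threshold for every $d\ge2$, but not for $d=1$.

## A Proof of the results

The constant $C$ may change from line to line. In Sections A.1 and A.2, $C$ and the deterministic sequences written $n^{o(1)}$ depend only on the constants defining the class. The $o_{\mathbb P}$ terms of Section A.1 are uniform over the class.

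### A.1 Proof of Theorem 3.1

**Reductions.** Lowering $\alpha$ and $\beta$ preserves (A2), up to a change of $L$. If $d\ge2$ and $\alpha>d/4$, we replace $(\alpha,\beta)$ by $(d/4,\min(\beta,d/4))$, which still satisfies (5). If $d=1$, we similarly lower both exponents to at most $1/2$. Thus
$$\beta\le\alpha\le d/4\quad(d\ge2),\qquad\qquad\beta\le\alpha\le1/2\quad(d=1).$$
In both cases the Taylor polynomials of $g$ and $m$ have degree at most $\ell$, and $2\beta\le p$.

Let $R$ be the smallest positive integer such that $\inf_tc_tR^{-t}\le n^{-2}$. Then $R=n^{o(1)}$. Let $B=[-R,R)^p$, and let $\Omega$ be the event that all the $Z_j$ belong to $B$. Markov's inequality gives $\mathbb P(\Omega^c)\le p/n$. On $\Omega$, the measure $\nu$ is supported by $B\cap\mathcal D$.

Let $\mathcal F$ be the $\sigma$-field generated by the observations in $I_0\cup I_1$ and by $\nu$. Up to the at most one unused observation, which we drop from the definition of $\Omega$, the event $\Omega$ belongs to $\mathcal F$. Let $\hat P$ be the empirical law of $(Z_j)_{j\in I_2}$.

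**The Latin hypercube structure.** The $pq$ coordinates of the points of $I_2$ are independent, and identically distributed for each input. Given $\mathcal F$, the points are therefore obtained by applying independent uniform permutations $\pi_1,\dots,\pi_p$ to the $p$ sorted lists of values. Ties are harmless: we regard all functions as defined on the grid of ranks $\{1,\dots,q\}^p$, on which $\nu$ is the uniform law.

For $A\subset I_2$ with $|A|=q/2$, let $\hat P_A$ be the empirical law of $(Z_j)_{j\in A}$. Let $\nu_A$ be the uniform law on $\prod_i\pi_i(A)$, so that $\nu_A\le2^p\nu$. Given $\mathcal F$ and the sets $\pi_i(A)$, the halves $A$ and $A'=I_2\setminus A$ are independent Latin hypercube samples of $\nu_A$ and $\nu_{A'}$.

**Lemma A.1.** *Let $f$ be an $\mathcal F$-measurable function on the grid, and let $f=\sum_uf_u$ be its Hoeffding decomposition under $\nu$.*

*(a) $\mathbb E[\hat Pf|\mathcal F]=\nu f$ and $\operatorname{Var}(\hat Pf|\mathcal F)\le\nu(f^2)/(q-1)$. Given also the sets $\pi_i(A)$, the same holds with $(\hat P_A,\nu_A,q/2)$ in place of $(\hat P,\nu,q)$.*

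*(b) $\mathbb E[(\nu_Af-\nu f)^2|\mathcal F]=\sum_{u\ne\emptyset}(q-1)^{-|u|}\nu(f_u^2)$.*

*(c) For a deterministic $F\in L^2(\mu)$, one has $\mathbb E[\nu F]=\mu F$, $\operatorname{Var}(\nu F)\le\mu(F^2)/q$, and*
$$\mathbb E\Big[\Big(\nu F-\mu F-\frac1n\sum_{j=1}^nF^*(Z_j)\Big)^2\Big]\le\frac{C\,\mu(F^2)}{n\log n}.$$

*Proof.* (a) Each $Z_j$ has conditional law $\nu$. For $j\ne j'$, the rank $\pi_i(j')$ is uniform on the $q-1$ values other than $\pi_i(j)$. This transition fixes the constants and multiplies centered functions by $-1/(q-1)$. By independence of the coordinates,
$$\operatorname{Var}(\hat Pf|\mathcal F)=\frac1q\sum_{u\ne\emptyset}\Big[1+(q-1)\Big(\frac{-1}{q-1}\Big)^{|u|}\Big]\nu(f_u^2).$$
The bracket is at most $q/(q-1)$.

(b) In one coordinate, the averages of two centered functions $f,f'$ over a uniformly chosen half have mean zero and covariance $\nu_i(ff')/(q-1)$. Expand $f$ in a tensor product of orthonormal bases that contain the constant function, and use the independence of the coordinates.

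(c) Let $F=\sum_uF_u$ be the Hoeffding decomposition under $\mu$. The same argument shows that the variables $\nu F_u$ are orthogonal, with $\mathbb E[(\nu F_u)^2]=q^{-|u|}\mu(F_u^2)$. The terms with $|u|=1$ add up to $\hat PF^*$. Replacing $\hat PF^*$ by the average over all $n$ points costs $(1/q-1/n)\,\mu((F^*)^2)$ in mean square, and $1/q-1/n\le C/(n\log n)$. ∎

**The metamodel.** Set $g^\circ=\hat g+r^\circ$ and $m^\circ(x)=\int g^\circ(x,w)\,\nu_W(dw)$.

**Lemma A.2.** *On $\Omega$, the functions $g,m,\hat g,e$ and $g^\circ$ are bounded by $n^{o(1)}$ on the support of $\nu$. Moreover,*
$$\mathbb E\big[\mathbf 1_\Omega\,\nu(r^2+e^2)\big]\le n^{-2\beta/p+o(1)}, \tag{9}$$
$$\mathbb E\big[\mathbf 1_\Omega\,\nu|g^\circ-g|\big]+\mathbb E\big[\mathbf 1_\Omega\,\nu_X((m^\circ-m)^2)\big]\le n^{-1+o(1)}. \tag{10}$$

*Proof.* Let $v\in B\cap\mathcal D$. Since $R$ is an integer, $Q_k(v)\subset B$ for all $k\ge0$. Applying (1) to the Taylor polynomial of $g$ at $v$ gives
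$$|r(v)|\le n^{o(1)}2^{-\beta k(v)}.$$
This also holds when $k(v)=-1$, because then $r(v)=g(v)$. On $\Omega$, the same bound follows for $e(v)$. This proves the first assertion.

Let $V$ be independent of the sample. Consider the $n_0+1$ exchangeable points formed by $V$ and $(Z_j)_{j\in I_0}$. Associate with each point the vector in $\mathbb R^D$ of its monomials of degree at most $\ell$.

In a given dyadic cube, choose among the vectors of the points of that cube a basis of their linear span whose determinant is maximal in absolute value. By Cramer's rule, every other vector of the cube is a combination of this basis with coefficients in $[-1,1]$. Hence at most $D$ points per cube are not covered by the other points. The set $B$ contains $(2R)^p2^{kp}$ cubes of level $k$, so exchangeability gives
$$\mathbb P(V\in B,\ k(V)<k)\le\frac{D(2R)^p2^{kp}}{n_0+1}\le n^{-1+o(1)}2^{kp},\qquad0\le k\le k_n .$$
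Since $\min(1,t)\le t^{2\beta/p}$,
$$\mathbb E\big[\mathbf 1_B(V)2^{-2\beta k(V)}\big]\le2^{-2\beta k_n}+\sum_{k=0}^{k_n}2^{-2\beta(k-1)}\big(n^{-1+o(1)}2^{kp}\big)^{2\beta/p}\le n^{-2\beta/p+o(1)}.$$
The measure $\nu$ is independent of $I_0\cup I_1$ and has mean $\mu$. This yields (9).

Now condition on $I_0$ and consider $V$ together with $(Z_j)_{j\in I_1}$. At each of the $k_n+2$ levels, at most one point has an absolute residual strictly larger than those of all the other points of its level. Hence
$$\mathbb P\big(|r(V)|>e(V)\big)\le\frac{k_n+2}{n_0+1}=n^{-1+o(1)}.$$
The difference $g^\circ-g$ vanishes where $|r|\le e$, and it is bounded by $|r|$. Therefore $\mathbb E[\mathbf 1_\Omega\,\nu(|g^\circ-g|^t)]\le n^{-1+o(1)}$ for $t=1,2$.

Finally, let $m_\nu(x)=\int g(x,w)\,\nu_W(dw)$. Apply Lemma A.1(c) to $g(x,\cdot)$ and integrate with respect to $\nu_X$, which is independent of $\nu_W$. This gives
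$$\mathbb E\big[\nu_X((m_\nu-m)^2)\big]\le\mu(g^2)/q. \tag{11}$$
By Jensen's inequality, $\nu_X((m^\circ-m_\nu)^2)\le\nu((g^\circ-g)^2)$. This completes the proof of (10). ∎

**The intermediate target.** Let $\theta^\circ=\nu_X((m^\circ)^2)$. Expanding the square gives
$$\theta^\circ=\nu\psi+2\nu\big((g^\circ-g)m\big)+\nu_X\big((m^\circ-m)^2\big).$$
By (A1) and (A2), $\mu(\psi^2)\le C$. So (10) and Lemma A.1(c) imply
$$\theta^\circ=\theta+\frac1n\sum_{j=1}^n\psi^*(Z_j)+o_{\mathbb P}(n^{-1/2}).$$
To prove (6), it remains to show that
$$T_n-\theta^\circ=o_{\mathbb P}(n^{-1/2}). \tag{12}$$
From now on we work on $\Omega$, with $n$ large.

***Proof of (12) for $d\ge2$.*** Put
$$s_M=\frac{\sqrt n}{M^{d/2}(\log n)^2},\qquad\bar s(x)=s_{M(x)}.$$
Since $s\le n^{o(1)}$, inequality (2) holds for $M=1$. By maximality of $M(x)$,
$$s\le\bar s\le2^{d/2}\max(s,n^{-1/2}).$$
By (2), $M(x)\le n/(\log n)^2\le q-1$. In particular, $M(x)$ takes at most $C\log n$ values. Since $2\beta/p<1/2$, (9) gives
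$$\mathbb E[\mathbf 1_\Omega\,\nu_X(\bar s)]\le n^{-2\beta/p+o(1)}. \tag{13}$$

Let $\xi(x,w)=r^\circ(x,w)\phi(x)$ and $\tilde b=\nu_X(\tilde m\phi)$. Then $\tilde b+\nu\xi=\nu_X(m^\circ\phi)$ is the coordinate vector of $\Pi m^\circ$. By (3), $T_n$ is the average of $\langle\tilde b+\xi(Z_j),\tilde b+\xi(Z_{j'})\rangle$ over the pairs $j\ne j'$. Hence
$$T_n-\theta^\circ=-\nu_X\big((m^\circ-\Pi m^\circ)^2\big)+2(\hat P-\nu)(r^\circ\,\Pi m^\circ)+U, \tag{14}$$
where
$$U=\frac1{q(q-1)}\sum_{j\ne j'}\langle\xi(Z_j)-\nu\xi,\ \xi(Z_{j'})-\nu\xi\rangle .$$
We bound the three terms in turn.

*(1) The approximation term.* On each cell, $m$ is within $n^{o(1)}M(x)^{-\alpha}$ of a Taylor polynomial. Thus
$$\nu_X\big((m^\circ-\Pi m^\circ)^2\big)\le2\nu_X\big((m^\circ-m)^2\big)+n^{o(1)}\nu_X(M^{-2\alpha}).$$
Now $M(x)^{-2\alpha}=\big(\bar s(x)(\log n)^2/\sqrt n\big)^{4\alpha/d}$, and $4\alpha/d\le1$. By Jensen's inequality, (10) and (13), the expectation of this term on $\Omega$ is at most
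$$n^{-1+o(1)}+n^{-\frac{2\alpha}d\left(1+\frac{4\beta}p\right)+o(1)}.$$
This is $o(n^{-1/2})$ by (5).

*(2) The linear term.* The projection $\Pi$ acts cell by cell, and $\bar s$ is constant on each cell. By Lemma A.1(a),
$$\mathbb E\Big[\big((\hat P-\nu)(r^\circ\Pi m^\circ)\big)^2\Big|\mathcal F\Big]\le\frac{\nu_X(\bar s\,(\Pi m^\circ)^2)}{q-1}\le\frac{\nu_X(\bar s\,(m^\circ)^2)}{q-1}\le n^{-1+o(1)}\nu_X(\bar s).$$
By (13) and $\beta>0$, this term is $o_{\mathbb P}(n^{-1/2})$.

*(3) The quadratic term.* The statistic $U$ is the average, over all halves $A$ of $I_2$, of
$$U_A=\langle(\hat P_A-\nu)\xi,\ (\hat P_{A'}-\nu)\xi\rangle .$$
It therefore suffices to bound $\mathbb E[|U_A|\,|\mathcal F]$ for a fixed $A$. Write $(\hat P_A-\nu)\xi=z_A+y_A$, where
$$z_A=(\hat P_A-\nu_A)\xi,\qquad y_A=(\nu_A-\nu)\xi .$$

The matrix $\Sigma=\nu(\xi\xi^{\top})$ is block diagonal, with one block of size at most $D$ per cell. On a cell of resolution $M$, its eigenvalues are at most $s_M$, because $\int(r^\circ)^2d\nu_W\le s\le s_M$ there. There are at most $M^d$ such cells. So its Frobenius norm satisfies
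$$\|\Sigma\|_F^2\le D\sum_MM^ds_M^2\le\frac{Cn}{(\log n)^3}. \tag{15}$$

Next we bound $y_A$. Let $\varphi$ be a basis function of resolution $M$, supported in the cube $J_1\times\dots\times J_d$. For $u\subset\{1,\dots,p\}$, the Cauchy–Schwarz inequality in the variables outside $u$ gives
$$\nu\big(\nu[r^\circ\varphi|V_u]^2\big)\le\nu\big((r^\circ\varphi)^2\big)\prod_{i\le d,\ i\notin u}\nu_i(J_i)\le s_M\prod_{i\le d,\ i\notin u}\nu_i(J_i).$$
The sum of the last product over the $M^d$ cubes equals $M^{|u\cap\{1,\dots,d\}|}\le M^{|u|}$. The Hoeffding component $(r^\circ\varphi)_u$ has a norm at most that of $\nu[r^\circ\varphi|V_u]$. So Lemma A.1(b) yields
$$\mathbb E[|y_A|^2|\mathcal F]\le D\sum_Ms_M\sum_{u\ne\emptyset}\Big(\frac M{q-1}\Big)^{|u|}\le\frac Cq\sum_Ms_MM\le\frac C{\sqrt n\,\log n}. \tag{16}$$
The second inequality uses $M\le q-1$. The third uses $M\le M^{d/2}$, and this is where $d\ge2$ is needed.

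Given $\mathcal F$ and the sets $\pi_i(A)$, the vectors $y_A$ and $y_{A'}$ are fixed, while $z_A$ and $z_{A'}$ are independent and centered. By Lemma A.1(a) and $\nu_A,\nu_{A'}\le2^p\nu$, the covariance matrices of $z_A$ and $z_{A'}$ are at most $C\Sigma/q$ in the semidefinite order. Consequently,
$$\mathbb E[\langle z_A,z_{A'}\rangle^2|\mathcal F]\le\frac{C\|\Sigma\|_F^2}{q^2},\qquad\mathbb E[\langle z_A,y_{A'}\rangle^2|\mathcal F]\le\frac{C\|\Sigma\|_F}q\,\mathbb E[|y_{A'}|^2|\mathcal F].$$
The same bound holds for $\langle y_A,z_{A'}\rangle$, and $2|\langle y_A,y_{A'}\rangle|\le|y_A|^2+|y_{A'}|^2$. With (15) and (16), we obtain
$$\mathbb E[|U|\,|\mathcal F]\le\frac C{\sqrt n\,\log n}.$$
All three terms of (14) are thus $o_{\mathbb P}(n^{-1/2})$. ∎

***Proof of (12) for $d=1$.*** The relabelling depends only on the $X_j$. After it, $\pi_1$ is the identity, and $\pi_2,\dots,\pi_p$ are still independent and uniform given $\mathcal F$. Lemma A.1(a) remains valid, since $\hat P$ does not depend on the labels.

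Let $m_j^\circ=m^\circ(X_j)$ and
$$\zeta(j,w)=r^\circ(X_j,w)-\int r^\circ(X_j,\cdot)\,d\nu_W .$$
Then $U_j=m_j^\circ+\zeta(j,W_j)$ and $\nu_W(\zeta(j,\cdot)^2)\le s(X_j)$. From (4),
$$T_n-\theta^\circ=-\frac1q\sum_k(m_{2k}^\circ-m_{2k-1}^\circ)^2+\frac2q\sum_km_{2k-1}^\circ\,\zeta(2k,W_{2k})+\frac2q\sum_k\zeta(2k-1,W_{2k-1})\,U_{2k}.$$

The gaps $X_{2k}-X_{2k-1}$ add up to at most $2R$, and $2\alpha\le1$. By concavity, the first term is bounded in absolute value by
$$3\nu_X\big((m^\circ-m)^2\big)+\frac{n^{o(1)}}q\sum_k(X_{2k}-X_{2k-1})^{2\alpha}\le3\nu_X\big((m^\circ-m)^2\big)+n^{-2\alpha+o(1)}.$$
This is $o_{\mathbb P}(n^{-1/2})$ by (10) and $\alpha>1/4$.

The second term equals $\hat Pf$ for a function $f$ with $\nu f=0$ and $\nu(f^2)\le n^{o(1)}\nu_X(s)$. By Lemma A.1(a), its conditional second moment is at most $n^{-1+o(1)}\nu_X(s)$.

For the third term, let $A$ be the set of odd labels, and condition also on the permutations restricted to the even labels. The term is then $\hat P_Af$ with $f(2k-1,w)=\zeta(2k-1,w)U_{2k}$. Since $|U_{2k}|\le n^{o(1)}$, its conditional variance is at most $n^{-1+o(1)}\nu_X(s)$. Its conditional mean is
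$$\nu_Af=\frac2q\sum_kU_{2k}\,\nu_{A,W}\big(\zeta(2k-1,\cdot)\big),$$
where $\nu_{A,W}$ is the marginal of $\nu_A$ in $w$. Lemma A.1(b), applied to the coordinates of $W$, gives
$$\mathbb E\big[\nu_{A,W}(\zeta(j,\cdot))^2\,\big|\,\mathcal F\big]\le\frac{s(X_j)}{q-1}.$$
Hence $\mathbb E[(\nu_Af)^2|\mathcal F]\le n^{-1+o(1)}\nu_X(s)$.

Since $\nu_X(s)=\nu(e^2)$, (9) shows that the last two terms are $o_{\mathbb P}(n^{-1/2})$. ∎

***Proof of II.*** Apply the classical central limit theorem to (6). By independence, $\mu((\psi^*)^2)=\sum_i\operatorname{Var}(\mathbb E[\psi|V_i])$. For $i\le d$, $\mathbb E[\psi|V_i]=\mathbb E[m(X)^2|V_i]$. For $i>d$, $\mathbb E[\psi|V_i]=2\mathbb E[Ym(X)|V_i]-\theta$. This gives (7). ∎

### A.2 Proof of the corollaries and of Proposition 4.1

*Proof of Corollary 3.3.* For $t=1,2$,
$$\hat E_t-\nu(g^t)=(\hat P-\nu)(g^t-\hat g^t).$$
On $\Omega$, Lemmas A.1(a) and A.2 bound the conditional second moment of this difference by $n^{-1+o(1)}\nu(r^2)$. It is therefore $o_{\mathbb P}(n^{-1/2})$ by (9). Lemma A.1(c) then gives
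$$\hat E_t=\mathbb E[Y^t]+\frac1n\sum_{j=1}^n(g^t)^*(Z_j)+o_{\mathbb P}(n^{-1/2}).$$
The gradient of $(x,y,z)\mapsto(x-y^2)/(z-y^2)$ at $(\theta,\mathbb E[Y],\mathbb E[Y^2])$ is
$$\frac1{\operatorname{Var}(Y)}\big(1,\ -2\mathbb E[Y](1-S^X),\ -S^X\big).$$
The expansion follows from (6) and the delta method. The joint convergence follows from the multivariate central limit theorem. ∎

*Proof of Corollary 3.4.* The quantity $N(F)=\big(\sum_i\operatorname{Var}_\nu(\nu[F|V_i])\big)^{1/2}$ is the norm of an orthogonal projection of $F$ in $L^2(\nu)$. Hence, on $\Omega$,
$$|N(\hat\psi)-N(\psi)|^2\le\nu\big((\hat\psi-\psi)^2\big)\le n^{o(1)}\big[\nu(r^2)+\nu_X((m_\nu-m)^2)\big].$$
This tends to zero in probability by (9) and (11).

As in (11), the squared $L^2(\nu_i)$ distance between $\nu[\psi|V_i]$ and $\mu[\psi|V_i]$ has expectation at most $\mu(\psi^2)/q$. The law of large numbers, applied to $\mu[\psi|V_i]$ and to its square, then gives $N(\psi)^2\to\sigma_*^2$ in probability. ∎

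*Proof of Proposition 4.1.* We have $\sigma_T^2=\mu((\psi-\theta)^2)$, and $\psi^*$ is the orthogonal projection of $\psi-\theta$ on the centered additive functions. This gives the first inequality and its equality case. Since $\operatorname{Cov}(Ym(X),m(X)^2)=\operatorname{Var}(m(X)^2)$,
$$\sigma_T^2=4\operatorname{Var}(Ym(X))-3\operatorname{Var}(m(X)^2),$$
which gives the second inequality.

With $g$ fixed, the path (8) has score $h=\sum_ih_i(V_i)$. These scores form a dense linear subspace of the centered additive functions. Along the path,
$$\theta_t=\int g(x,w)g(x,w')\,\mu_{X,t}(dx)\,\mu_{W,t}(dw)\,\mu_{W,t}(dw')$$
is a polynomial in $t$. Its derivative at $0$ is
$$\sum_{i\le d}\mu(m^2h_i)+2\sum_{i>d}\mu(gm\,h_i)=\mu(\psi h)=\mu(\psi^*h).$$
So $\psi^*$ is the efficient influence function. The form of the limit law of a regular estimator is the convolution theorem [27, Theorem 25.20]. An estimator that is asymptotically linear with the efficient influence function is regular and efficient [27, Lemma 25.23]. This applies to $T_n$ by (6). ∎

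### A.3 Proof of Theorem 5.1

We construct two priors $\Lambda_+$ and $\Lambda_-$ on $(g,\mu)$ that separate $\theta$ and give close laws for the sample. The outputs are noiseless, so we build into $g$ a rough component that acts as an independent noise at each design point.

In both cases, $\beta\le\alpha<d/4$. Put $\gamma=d/4$. The inputs are uniform, except $V_1$ in case (ii). We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $H^2$ is subadditive over product measures, and that $H$ bounds the total variation distance.

**The rough component.** Let $\Gamma$ be a smooth function supported in $(-1,2)^p$, equal to $1$ on $[0,1]^p$, and whose integral in the last variable is identically zero. Let $\delta=2^{-k_0}\in(n^{-1/p}/2,\ n^{-1/p}]$. Define
$$G(v)=\delta^\beta\sum_{k\ge k_0}\Big(\frac{2^{-k}}\delta\Big)^\gamma\sum_z\eta_{k,z}\,\Gamma(2^kv-z).$$
Here $z$ ranges over the points of $\mathbb Z^p$ such that $2^{-k}(z+[0,1)^p)$ meets $[0,1]^{p-1}\times[1/8,5/8]$. The $\eta_{k,z}$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$.

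The square root of this density is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi/2$. Therefore
$$H^2(\eta,\eta+t)\le\pi^2t^2/4. \tag{17}$$
At each level the bumps have bounded overlap. Since $\gamma>\beta$,
$$\|G\|_{\beta,\mathcal D}\le C\sum_{k\ge k_0}(2^{-k}/\delta)^{\gamma-\beta}\le C,\qquad\|G\|_\infty\le C\delta^\beta .$$
For large $n$, the support of each bump lies in $\{0<v_p<3/4\}$. Thus $\int_0^1G\,dv_p=0$.

**The priors.** We fix the following smooth functions:

- $\chi$ and $\chi'$, supported in $(1/8,1/4)$ and $(1/2,5/8)$ respectively, each with integral $1$;
- $u\ne0$, supported in $(3/4,1)$, with integral $0$;
- $\varpi$, supported in $(0,1)^d$, with $\int\varpi=0$ and $\int\varpi^2=1$.

Let $1/h$ be an even integer and cut $[0,1]^d$ into cubes of side $h$. For such a cube $Q$ with lower corner $x_Q$, set $\varpi_Q(x)=\varpi((x-x_Q)/h)$. For a family $\mathcal Q$ of these cubes and signs $\epsilon_Q,\epsilon_Q'$, define
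$$g(v)=a\Big[u(v_p)+G(v)+h^\alpha\sum_{Q\in\mathcal Q}\varpi_Q(x)\big(\epsilon_Q\chi(v_p)+\epsilon_Q'\chi'(v_p)\big)\Big].$$
Then $m=ah^\alpha\sum_Q(\epsilon_Q+\epsilon_Q')\varpi_Q$. For a small enough constant $a>0$, (A2) holds for every realization.

The density of $X$ will be constant on each cube. It follows that
$$\theta=2a^2h^{2\alpha}\sum_{Q\in\mathcal Q}(1+\epsilon_Q\epsilon_Q')\mu_X(Q),\qquad\mathbb E[Y]=0,\qquad\operatorname{Var}(Y)=a^2\!\int u^2+o(1), \tag{18}$$
uniformly over the realizations as $h\to0$. Also $\|\psi\|_\infty\le Ch^\alpha$, so $\sigma_*\to0$ uniformly. We take for $\mathcal M_n$ the set of all realizations.

The signs and the law of $X$ are chosen as follows, independently of the $\eta_{k,z}$.

*Case (i).* The family $\mathcal Q$ contains all the cubes and $X$ is uniform. The $\epsilon_Q$ are independent uniform signs, and $\epsilon_Q'=\pm\epsilon_Q$ under $\Lambda_\pm$. Then $\theta/(a^2h^{2\alpha})=2\pm2$.

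*Case (ii).* Group the intervals into consecutive blocks $Q\cup Q^+$, and let $\mathcal Q$ consist of the left intervals. The density of $X$ is $1+\lambda_Q$ on $Q$ and $1-\lambda_Q$ on $Q^+$, where $\lambda_Q$ is uniform on $[-1/2,1/2]$. Given $\lambda_Q$, the pair $(\epsilon_Q,\epsilon_Q')$ has law $(1\pm c(\lambda_Q)\epsilon\epsilon')/4$ under $\Lambda_\pm$, where
$$c(\lambda)=\frac{P_N(2\lambda)}{4(1+\lambda)^2}\in[-1,1].$$
Here $P_N$ is the Legendre polynomial of a degree $N$ fixed below. The blocks are independent.

By (18) and Chebyshev's inequality, $\theta/(a^2h^{2\alpha})\to1\pm\omega$ in probability under $\Lambda_\pm$, where
$$\omega=\frac14\int_{-1/2}^{1/2}\frac{P_N(2\lambda)}{1+\lambda}\,d\lambda .$$
By Rodrigues' formula and $N$ integrations by parts, $\omega$ is a nonzero multiple of $\int_{-1}^1(1-t^2)^N(2+t)^{-N-1}dt$. Hence $\omega\ne0$.

In both cases, $\theta/h^{2\alpha}$ thus converges in probability to different constants under the two priors. By (18), so does $S^X/h^{2\alpha}$.

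**Conditioning on the design.** The design $(Z_j)_{j\le n}$ has the same law under both priors. Given the design, the pairs of signs are independent, with laws $(1\pm c_Q\epsilon\epsilon')/4$.

In case (i), $c_Q=1$. In case (ii), suppose that $i$ of the $X_j$ fall in $Q$ and $i'$ of them in $Q^+$. The likelihood of the design factorizes over the blocks, so
$$c_Q=\frac{\int c(\lambda)(1+\lambda)^i(1-\lambda)^{i'}d\lambda}{\int(1+\lambda)^i(1-\lambda)^{i'}d\lambda}.$$
Since $P_N$ is orthogonal to the polynomials of lower degree,
$$c_Q=0\quad\text{whenever }i\ge2\text{ and }i+i'-2<N. \tag{19}$$

**A private noise for each point.** Let $J_Q$ be the set of $j$ such that $X_j\in Q$ and the last coordinate of $Z_j$ lies in $(1/8,1/4)$. Define $J_Q'$ likewise with $(1/2,5/8)$. For $j$ in one of these sets, let
$$\rho_j=\min\Big(\delta,\ \min_{j'\ne j}\|Z_j-Z_{j'}\|_\infty\Big),$$
which is almost surely positive. Let $k$ be the smallest integer with $2^{1-k}\le\rho_j$, and let $z$ be such that $Z_j\in2^{-k}(z+[0,1)^p)$.

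The bump $\Gamma(2^k\cdot-z)$ equals $1$ at $Z_j$ and vanishes at every other design point. We call its coefficient $\eta_{k,z}$ the *private* coefficient of $j$. It enters $G(Z_j)$ with a factor
$$\sigma_j\ge\delta^\beta\big(\rho_j/(4\delta)\big)^\gamma .$$

Reveal to the statistician all the coefficients that are not private. This can only increase the total variation distance between the two experiments. Given the design and the revealed coefficients, the outputs outside the sets $J_Q$ and $J_Q'$ are known. For $j\in J_Q$, $Y_j/a$ is the sum of a known number, of $\sigma_j$ times its private coefficient, and of $\epsilon_Q$ times a known number bounded by $Ch^\alpha$. The same holds on $J_Q'$ with $\epsilon_Q'$. The private coefficients are independent of one another.

**The Hellinger distance.** Fix $Q$. Let $f_\pm$ be the conditional density of the outputs in $J_Q$ given $\epsilon_Q=\pm1$. Put
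$$\bar f=\frac{f_++f_-}2,\qquad\Delta=\frac{f_+-f_-}{f_++f_-}.$$
Define $\bar f'$ and $\Delta'$ likewise for $J_Q'$. By (17),
$$\int\Delta^2\bar f\le H^2(f_+,f_-)\le Ch^{2\alpha}\sum_{j\in J_Q}\sigma_j^{-2}.$$
Under $\Lambda_\pm$, the outputs in $J_Q\cup J_Q'$ have joint density $\bar f\bar f'(1\pm c_Q\Delta\Delta')$. For $|t|\le1$ we have $(\sqrt{1+t}-\sqrt{1-t})^2\le2t^2$. The cubes are conditionally independent, so the two conditional laws of all the outputs satisfy
$$H^2\le Ch^{4\alpha}\sum_{Q\in\mathcal Q}c_Q^2\sum_{j\in J_Q}\sum_{j'\in J_Q'}\sigma_j^{-2}\sigma_{j'}^{-2}. \tag{20}$$

Fix $Q$ and $j\ne j'$. The event $\{j\in J_Q,\ j'\in J_Q'\}$ has probability at most $Ch^{2d}$. On this event $\|Z_j-Z_{j'}\|_\infty\ge1/4>\delta$, so $Z_{j'}$ plays no role in $\rho_j$, and conversely.

Condition on $Z_j$, $Z_{j'}$ and $\mu$. The other points have a density at most $3/2$. Hence
$$\mathbb P(\rho_j<t\delta)\le Cn(t\delta)^p\le Ct^p,\qquad0<t\le1 .$$
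It follows that the conditional expectation of $\sigma_j^{-\tau}$ is at most $C\delta^{-\tau\beta}$ whenever $\tau\gamma<p$. The same holds for $\sigma_{j'}$.

*Case (i).* Take $\tau=4$, which is allowed since $4\gamma=d<p$. The Cauchy–Schwarz inequality and (20) give
$$\mathbb E[H^2]\le Cn^2h^{d+4\alpha}\delta^{-4\beta}\le Cn^{2+4\beta/p}h^{d+4\alpha}.$$
Choose $h$ equivalent to a small constant times $n^{-(2+4\beta/p)/(d+4\alpha)}$. Then $\mathbb E[H^2]\le1/16$ for large $n$, and $h^{2\alpha}$ is of order $n^{-\rho}$.

*Case (ii).* By (19), the pair $(j,j')$ contributes to (20) only if at least $N$ other points fall in the block $Q\cup Q^+$. This block has mass $2h$, so the conditional probability of this event is at most $(2nh)^N$. Apply Hölder's inequality with three exponents equal to $3$, and take $\tau=6$, which is allowed since $6\gamma=3/2<p$. We get
$$\mathbb E[H^2]\le Cn^{2+4\beta/p}h^{1+4\alpha}(2nh)^{N/3}\le Cn^3(2nh)^{N/3}.$$
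Choose $\varepsilon>0$ with $2\alpha(1+\varepsilon)\le\rho$. Take $h\sim n^{-1-\varepsilon}$ and $N>9/\varepsilon$. Then $\mathbb E[H^2]\to0$, and $h^{2\alpha}\ge n^{-\rho}/2$ for large $n$.

**Conclusion.** For large $n$, the total variation distance between the two laws of the sample is at most $\mathbb E[H^2]^{1/2}\le1/4$. Under the two priors, $\theta/h^{2\alpha}$ converges in probability to two different constants.

Given an estimator $T$, consider the test that selects the constant nearest to $T/h^{2\alpha}$. Its two error probabilities add up to at least $3/4$. So, under one of the priors, $|T-\theta|$ exceeds a fixed multiple of $h^{2\alpha}$ with probability at least $3/8-o(1)$. The same argument applies to $S^X$. ∎

## References

[1] P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.*, 74(1):97–114, 2008.

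[3] N. S. Bakhvalov. On the approximate calculation of multiple integrals. *J. Complexity*, 31(4):502–516, 2015. Translation of the 1959 original.

[4] J. Blanchet, H. Chen, Y. Lu, and L. Ying. When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. arXiv:2305.16527, 2023.

[5] S. Chatterjee. A new coefficient of correlation. *J. Amer. Statist. Assoc.*, 116:2009–2022, 2021.

[6] S. Da Veiga and F. Gamboa. Efficient estimation of sensitivity indices. *J. Nonparametr. Stat.*, 25(3):573–595, 2013.

[7] S. Da Veiga, F. Gamboa, T. Klein, A. Lagnoux, and C. Prieur. New estimation of Sobol' indices using kernels. hal-04052837, version 1, 2023.

[8] S. Da Veiga, F. Gamboa, T. Klein, A. Lagnoux, and C. Prieur. Efficient estimation of Sobol' indices of any order from a single input/output sample. hal-04052837, version 2, 2024.

[9] J. Demange-Chryst and H. Boucharif. Variance-reduced estimation of global sensitivity indices from a common input-output sample using importance sampling and control variates. arXiv:2612.24598, 2026.

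[10] H. Dette and F. Han. Efficient estimation of measures of functional dependence. arXiv:2610.25421, 2026.

[11] L. Devroye, L. Györfi, G. Lugosi, and H. Walk. A nearest neighbor estimate of the residual variance. *Electron. J. Stat.*, 12(1):1752–1778, 2018.

[12] F. Gamboa, P. Gremaud, T. Klein, and A. Lagnoux. Global sensitivity analysis: a novel generation of mighty estimators based on rank statistics. *Bernoulli*, 28(4):2345–2374, 2022.

[13] E. Giné and R. Nickl. A simple adaptive estimator of the integrated square of a density. *Bernoulli*, 14(1):47–61, 2008.

[14] A. Janon, T. Klein, A. Lagnoux, M. Nodet, and C. Prieur. Asymptotic normality and efficiency of two Sobol index estimators. *ESAIM Probab. Stat.*, 18:342–364, 2014.

[15] T. Klein, A. Lagnoux, P. Rochet, and T. M. N. Nguyen. Asymptotic efficiency for Sobol' and Cramér-von Mises indices under two designs of experiments. arXiv:2407.15468, 2024.

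[16] J. Kuntz, F. R. Crucinio, and A. M. Johansen. Product-form estimators: exploiting independence to scale up Monte Carlo. *Stat. Comput.*, 32, 2022.

[17] B. Laurent. Efficient estimation of integral functionals of a density. *Ann. Statist.*, 24(2):659–681, 1996.

[18] R. Leluc, F. Portier, J. Segers, and A. Zhuman. Speeding up Monte Carlo integration: control neighbors for optimal convergence. arXiv:2305.06151, 2023.

[19] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253, 1999.

[20] L. Liu, R. Mukherjee, W. K. Newey, and J. M. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577, 2017.

[21] C. J. Oates, M. Girolami, and N. Chopin. Control functionals for Monte Carlo integration. *J. R. Stat. Soc. Ser. B*, 79(3):695–718, 2017.

[22] A. B. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.*, 34(5):1884–1910, 1997.

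[23] I. Panin. Risk of estimators for Sobol' sensitivity indices based on metamodels. arXiv:1912.11070, 2019.

[24] J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.*, 3:1305–1321, 2009.

[25] I. M. Sobol. Sensitivity estimates for nonlinear mathematical models. *Math. Modeling Comput. Experiment*, 1(4):407–414, 1993.

[26] M. Stein. Large sample properties of simulations using Latin hypercube sampling. *Technometrics*, 29(2):143–151, 1987.

[27] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
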